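\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathrm{Bias}}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bb{x}}
\newcommand{\bk}{\bb{k}}
\newcommand{\bu}{\bb{u}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Uniform bias and variance expansions for Bernstein estimators\\ on the closed simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

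\begin{document}
\maketitle

\begin{abstract}
Ouimet (2022) studied the bias and variance of Bernstein estimators of order $m$ on the $d$-dimensional simplex, at points whose coordinates are either fixed or fixed multiples of $1/m$. We remove this restriction. For the density estimator, we prove expansions of every order, uniformly on the closed simplex, with errors measured against the local size of the variance. They show that for $d\ge2$ the standard estimator is inconsistent on the facet $\|\bx\|_1=1$, unless the density vanishes there. Its optimal mean integrated squared error is then of order $n^{-2/(d+2)}$, and not $n^{-4/(d+4)}$ as previously stated. Reweighting $d-1$ layers of cells repairs this, and we find the exact worst-case rate of the corrected estimator at every point. For the distribution function estimator, we obtain the variance with a uniform error that is negligible near faces of any codimension. We deduce a sharp criterion for smoothing to beat the empirical distribution function to first order.
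\end{abstract}

\section{Introduction}

Let $\Sd:=\{\bx\in[0,1]^d:\|\bx\|_1\le1\}$, and give each $\bx\in\Sd$ the extra coordinate $x_0:=1-\|\bx\|_1$. We call $\{x_0=0\}$ the \emph{oblique facet}. The Multinomial$(m,\bx)$ probabilities are
\[
P_{\bk,m}(\bx):=\frac{m!}{(m-\|\bk\|_1)!\prod_{i=1}^dk_i!}\,x_0^{m-\|\bk\|_1}\prod_{i=1}^dx_i^{k_i},\qquad \bk\in\N_0^d\cap m\Sd .
\]
Let $\bb X_1,\dots,\bb X_n$ be an independent sample from a density $f$ supported on $\Sd$, with cumulative distribution function (c.d.f.)\ $F$ and empirical c.d.f.\ $F_n$. The Bernstein c.d.f.\ estimator is
\[
F^\star_{n,m}(\bx):=\sum_{\bk\in\N_0^d\cap m\Sd}F_n(\bk/m)P_{\bk,m}(\bx).
\]

For density estimation, take $m\ge2$ and put $N:=m-1$, $k_0:=N-\|\bk\|_1$ and $\mathcal C_{\bk}:=(\bk+(0,1]^d)/m$. A point $(\bk+\bu)/m$ of the cell $\mathcal C_{\bk}$ lies in $\Sd$ exactly when $\bu\in D_{k_0}$, where
\[
D_j:=\{\bu\in[0,1]^d:\|\bu\|_1\le j+1\}.
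\]
The volume $w_j$ of $D_j$ satisfies $w_0=1/d!$, and $w_j=1$ if and only if $j\ge d-1$. Given fixed weights $a_j>0$, with $a_j=1$ for $j\ge d-1$, define
\[
\widehat f_{n,m}(\bx):=\frac1n\sum_{l=1}^nK_{\bx}(\bb X_l),\qquad
K_{\bx}(\bb y):=m^d\sum_{\bk\in\N_0^d\cap N\Sd}a_{k_0}\ind_{\mathcal C_{\bk}}(\bb y)P_{\bk,N}(\bx).
\]
The choice $a_j=1$ gives the \emph{standard} Bernstein density estimator $\widetilde f_{n,m}$. The choice $a_j=1/w_j$ divides each cell frequency by the volume of $\mathcal C_{\bk}\cap\Sd$. We call the result the \emph{corrected} estimator $\check f_{n,m}$. Both are non-negative polynomials, and they coincide when $d=1$.

\section{Review of the literature and motivation}

The density estimator goes back to Vitale \cite{Vit} for $d=1$ and to Tenbusch \cite{Ten} for $d=2$, and the c.d.f.\ estimator to Babu, Canty and Chaubey \cite{BCC}. Leblanc \cite{Leb} analysed both at distance $\OO(1/m)$ from the endpoints of $[0,1]$, and expressed the variances through modified Bessel functions. In general dimension, Ouimet treated the interior in \cite{O21} and the boundary in \cite{O22}.

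The paper \cite{O22} is our starting point and, to our knowledge, contains the most precise boundary results to date. They concern points of the form
\begin{equation}\label{eq:regime}
x_i=t_i/m\quad(i\in\cJ),\qquad x_i=x_i^\circ>0\quad(i\in\{1,\dots,d\}\setminus\cJ),
\end{equation}
where $\cJ\subseteq\{1,\dots,d\}$, the $t_i\ge0$ and the $x_i^\circ$ are fixed. We write $\bx^\circ$ for the limit of $\bx$, and include the condition $\|\bx^\circ\|_1<1$ in \eqref{eq:regime}, since the variance constant of \cite{O22} is otherwise undefined. For $f\in C^2$, Theorems 1 and 2 of \cite{O22} give a bias of order $m^{-1}$ and the leading term of the variance, of order $n^{-1}m^{(d+|\cJ|)/2}$. The resulting mean squared error (MSE) is of order $n^{-4/(d+|\cJ|+4)}$.

This leaves four gaps.
\begin{enumerate}
\item The variance formula is not uniform. It omits intermediate distances such as $x_1=m^{-1/2}$, and its relative error is only $\oo(1)$ unless $|\cJ|=d$. As the point in \eqref{eq:regime} moves with $m$, the formula cannot compare different values of $m$ at one point near the boundary.
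\item The oblique facet behaves differently from the other facets. If $f\equiv d!$ and $x_0=0$, only cells with $k_0=0$ contribute, and each has probability $m^{-d}$. Hence $\EE[\widetilde f_{n,m}(\bx)]=1$ for every $m$. For $d\ge2$, this contradicts the uniform bias expansion in \cite[Lemma 1]{O22}, whose hypotheses allow $f$ to jump at the boundary.
\item When the leading bias term vanishes, the optimal $m$ is left open unless $|\cJ|=d$ \cite[Remark 3]{O22}.
\item For $d\ge2$ and $\cJ\ne\emptyset$, the error bound in the c.d.f.\ variance formula \cite[Theorem 4]{O22} is at least as large as the variance.
\end{enumerate}

Related work does not close these gaps. Lyu, Ouimet and Feng \cite{LOF} study the analogous Sz\'asz--Mirakyan c.d.f.\ estimator on interior compact sets and near the origin, where their variance error is $\OO(n^{-1}m^{-1})$. Complete expansions of Bernstein-type operators are known, see Zelditch \cite{Zel} and Volkov \cite{Vol}, but they concern the weights $P_{\bk,m}$, whereas variances involve their squares. Barrientos, Jara and Quintana \cite{BJQ} modified Tenbusch's polynomials for a different purpose, namely to obtain proper densities for Bayesian modelling.

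\section{Contribution, outline and notation}

\subsection{Contribution}

The main result, Theorem~\ref{thm:main}, expands the mean and second moment of $K_{\bx}(\bb X_1)$ to any order, uniformly on $\Sd$. Under the same assumption as in \cite{O22}, it yields the first two terms of the mean and of the variance at every point (Theorems~\ref{thm:bias} and~\ref{thm:var}). We deduce the optimal worst-case MSE rate of $\check f_{n,m}$ as a function of both $n$ and $\bx$, the answer to the third question above, and the correct mean integrated squared error (MISE). For the c.d.f.\ estimator, Theorems~\ref{thm:cdfbias} and~\ref{thm:cdfvar} give uniform formulas, and Corollary~\ref{cor:cdf} locates the region where smoothing gives a first-order gain.

For densities, we replace the local limit theorem used in \cite{O22} by the analytic de-Poissonization of Jacquet and Szpankowski \cite{JS}, in the Poisson--Charlier form of Hwang, Fuchs and Zacharovas \cite{HFZ}. The Bessel generating function of squared multinomial coefficients is classical, see \cite{RS}. The point here is that the required complex bounds hold uniformly in $\bx$, relative to the main term. For the c.d.f., we use a resampling identity for covariances, of the kind found in Chatterjee \cite{Cha}. We prove the versions of these tools that we need.

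\subsection{Outline}

Sections~\ref{sec:dens} and~\ref{sec:cdf} contain the statements, and Sections~\ref{sec:pdens} and~\ref{sec:pcdf} prove them in the same order. Three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\subsection{Notation}

Positive constants $c,C$, and those implied by $\OO$ and $\asymp$, never depend on $\bx$, $m$ or $n$. Unless stated otherwise, $\oo(\cdot)$ refers to $m\to\infty$, uniformly in $\bx\in\Sd$ and $n$. In statements about \eqref{eq:regime}, errors may depend on the $t_i$ and on $\bx^\circ$.

We write $[d]:=\{1,\dots,d\}$ and $(M)_j:=M(M-1)\cdots(M-j+1)$, and use multi-index notation. The second and third central moments of Multinomial$(1,\bx)$ are $\Sigma_{ij}=x_i\ind_{\{i=j\}}-x_ix_j$ and $\Sigma_{ijl}$. Set
\[
\lambda_i:=Nx_i\quad(0\le i\le d),\qquad p_k(\zeta):=e^{-\zeta}\zeta^k/k!\quad(\zeta\in\mathbb C).
\]
For $q\in\{1,2\}$, $r\in\N_0$ and $\gamma\in\N_0^d$, let
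\[
A_{q,r}(\zeta):=\sum_{k\ge0}k^rp_k^q(\zeta),\qquad
G_{q,\gamma}(\zeta):=\sum_{j\ge0}a_j^q\,p_j^q(\zeta)\int_{D_j}\bu^\gamma\rd\bu ,
\]
and put $A_q:=A_{q,0}$ and $G_q:=G_{q,\bb0}$. These functions are explicit. With $I_0,I_1$ the modified Bessel functions, and because $\zeta p_k'=(k-\zeta)p_k$,
\begin{equation}\label{eq:rec}
A_1=1,\qquad A_2(\zeta)=e^{-2\zeta}I_0(2\zeta),\qquad A_{q,r+1}=\zeta A_{q,r}+\frac\zeta qA_{q,r}' .
\end{equation}
Each $G_{q,\gamma}$ is a linear combination of $A_q$ and $p_0^q,\dots,p_{d-2}^q$. Finally, let
\[
g_q(z):=G_q(z\lambda_0)\prod_{i\in[d]}A_q(z\lambda_i),\qquad
\kappa_q:=\frac{q^{qN+1}(N!)^q}{(qN)!},\qquad
V_m(\bx):=m^d\kappa_2\,g_2(1).
\]
We have $\kappa_1=1$ and $\kappa_2=\sqrt{4\pi m}\,\{1+\OO(m^{-1})\}$. By Lemma~\ref{lem:poisson}(a),
\begin{equation}\label{eq:size}
g_q(1)\asymp\prod_{i=0}^d(1+\lambda_i)^{-(q-1)/2},\qquad
V_m(\bx)\asymp m^{d/2}\prod_{i=0}^d(x_i+m^{-1})^{-1/2}\ge c\,m^{d/2}.
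\end{equation}

\section{Results for the density estimator $\widehat f_{n,m}$}\label{sec:dens}

We work under the following assumption, with $s\in\N_0$ specified in each statement:
\begin{center}
(H$_s$)\quad on $\Sd$, $f$ agrees with a function of class $C^s$ on an open set containing $\Sd$.
\end{center}
The assumption of \cite{O22} is (H$_2$). Let $\|f\|_{C^s}:=\max_{|\alpha|\le s}\max_{\Sd}|\partial^\alpha f|$, and let $\omega_s$ be the largest modulus of continuity on $\Sd$ of the derivatives of order $s$.

With $E_q(\bx):=\EE[K_{\bx}^q(\bb X_1)]$, we have
\[
\BB[\widehat f_{n,m}(\bx)]=E_1(\bx)-f(\bx),\qquad n\VV(\widehat f_{n,m}(\bx))=E_2(\bx)-E_1^2(\bx),
\]
so it suffices to expand $E_1$ and $E_2$. Let $T$ be the Taylor polynomial of degree $s$ of $f$ at $\bx$, and define the finite sums
\begin{align*}
\Phi_q(z)&:=\sum_{|\alpha|+|\gamma|\le s}\frac{\partial^{\alpha+\gamma}T(\bb0)}{\alpha!\,\gamma!\,m^{|\alpha|+|\gamma|}}\,G_{q,\gamma}(z\lambda_0)\prod_{i\in[d]}A_{q,\alpha_i}(z\lambda_i),\\
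\tau_\ell(M)&:=\sum_{j=0}^\ell\binom\ell j(-1)^{\ell-j}\frac{(M)_j}{M^j}.
\end{align*}
In particular $\tau_0=1$, $\tau_1=0$ and $\tau_2(M)=-1/M$.

\begin{theorem}[Expansions of every order on $\Sd$]\label{thm:main}
Assume {\rm(H$_s$)}. For $q\in\{1,2\}$, all $m\ge2$ and all $\bx\in\Sd$,
\[
\bigg|E_q(\bx)-m^{(q-1)d}\kappa_q\sum_{\ell=0}^s\frac{\tau_\ell(qN)}{\ell!}\,\Phi_q^{(\ell)}(1)\bigg|
\le C\,V_m^{q-1}(\bx)\,m^{-s/2}\big\{\omega_s(m^{-1/2})+m^{-1/2}\big\},
\]
where $C$ depends only on $d$, $s$, the weights $a_j$ and an upper bound on $\|f\|_{C^s}$. The term of index $\ell$ contributes $\OO(V_m^{q-1}(\bx)\,m^{-\ell/2})$.
\end{theorem}

The case $s=0$ shows that $n\VV(\widehat f_{n,m}(\bx))=V_m(\bx)\{f(\bx)+\oo(1)\}$ for every continuous $f$. To make the case $s=2$ explicit, put $\bb e_1:=(1,0,\dots,0)$ and
\begin{align*}
\Gamma_q(\bx):={}&-\frac{g_q''(1)}{2q\,g_q(1)}f(\bx)+\frac1{2q}\sum_{i,j\in[d]}\Sigma_{ij}\partial_{ij}f(\bx)\\
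&+\sum_{i\in[d]}\bigg\{\frac{\lambda_iA_q'(\lambda_i)}{qA_q(\lambda_i)}+\frac{G_{q,\bb e_1}(\lambda_0)}{G_q(\lambda_0)}-x_i-\frac{x_i\,g_q'(1)}{q\,g_q(1)}\bigg\}\partial_if(\bx).
\end{align*}
These coefficients depend on $m$, but the proof shows that they are uniformly bounded. We also need the interior bias coefficient
\[
\Delta_1(\bx):=\sum_{i\in[d]}(\tfrac12-x_i)\partial_if(\bx)+\frac12\sum_{i,j\in[d]}\Sigma_{ij}\partial_{ij}f(\bx),
\]
and, with $\bar u_j:=w_j^{-1}\int_{D_j}u_1\rd\bu$, the two boundary profiles
\[
\beta(\lambda):=\sum_{j=0}^{d-2}(1-w_j)p_j(\lambda),\qquad
\delta(\lambda):=\sum_{j=0}^{d-2}(\tfrac12-\bar u_j)p_j(\lambda).
\]
For $d=2$, these are $e^{-\lambda}/2$ and $e^{-\lambda}/6$.

\begin{theorem}[Bias on $\Sd$]\label{thm:bias}
Assume {\rm(H$_2$)}. Then
\[
\EE[\widehat f_{n,m}(\bx)]=G_1(\lambda_0)\big\{f(\bx)+m^{-1}\Gamma_1(\bx)\big\}+\oo(m^{-1}).
\]
In particular,
\begin{align}
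\BB[\widetilde f_{n,m}(\bx)]&=-\beta(\lambda_0)f(\bx)+\OO(m^{-1}),\label{eq:biasstd}\\
\BB[\check f_{n,m}(\bx)]&=m^{-1}\Big\{\Delta_1(\bx)-\delta(\lambda_0)\sum_{i\in[d]}\partial_if(\bx)\Big\}+\oo(m^{-1}).\label{eq:biascor}
\end{align}
On the oblique facet, $\EE[\widetilde f_{n,m}(\bx)]$ converges to $f(\bx)/d!$.
\end{theorem}

\begin{theorem}[Variance on $\Sd$]\label{thm:var}
Assume {\rm(H$_2$)}. Then
\[
n\VV(\widehat f_{n,m}(\bx))=V_m(\bx)\big\{f(\bx)+m^{-1}\Gamma_2(\bx)+\oo(m^{-1})\big\}-G_1^2(\lambda_0)f^2(\bx).
\]
\end{theorem}

\begin{remark}\label{rem:recover}
As $\lambda\to\infty$, both $A_2(\lambda)$ and $G_2(\lambda)$ equal $(4\pi\lambda)^{-1/2}\{1+\OO(\lambda^{-1})\}$. Under \eqref{eq:regime}, it follows that $V_m(\bx)f(\bx)=m^{(d+|\cJ|)/2}\{v_{\cJ}+\OO(m^{-1})\}$, where
\[
v_{\cJ}:=f(\bx^\circ)\Big\{(4\pi)^{d-|\cJ|}x_0^\circ\prod_{i\in[d]\setminus\cJ}x_i^\circ\Big\}^{-1/2}\prod_{i\in\cJ}e^{-2t_i}I_0(2t_i).
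\]
Thus Theorem 2 of \cite{O22} is the leading term of Theorem~\ref{thm:var} along the sequences \eqref{eq:regime}.
\end{remark}

Uniformity lets us optimize $m$ while the point stays fixed. Let $\mathcal F_R$ be the set of densities satisfying (H$_2$) with $\|f\|_{C^2}\le R$.

\begin{corollary}[Worst-case MSE at every point]\label{cor:mse}
Let $R>d!$. With constants depending only on $d$ and $R$, for all $n\ge1$, $m\ge2$ and $\bx\in\Sd$,
\begin{equation}\label{eq:worst}
\sup_{f\in\mathcal F_R}\MSE(\check f_{n,m}(\bx))\asymp m^{-2}+n^{-1}V_m(\bx).
\end{equation}
Consequently, with negative powers of $0$ read as $\infty$,
\[
\inf_{m\ge2}\,\sup_{f\in\mathcal F_R}\MSE(\check f_{n,m}(\bx))\asymp
\min_{\cJ\subseteq\{0,\dots,d\}}\Big(n^2\prod_{i\in\{0,\dots,d\}\setminus\cJ}x_i\Big)^{-2/(d+|\cJ|+4)}.
\]
\end{corollary}

For example, at distance $\varepsilon$ from one facet and far from the others, the rate is $\min\{(n^2\varepsilon)^{-2/(d+4)},n^{-4/(d+5)}\}$. The two expressions cross at $\varepsilon=n^{-2/(d+5)}$.

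The next result settles the case left open in \cite[Corollary 2 and Remark 3]{O22}, where the need for more smoothness was anticipated. The conditions imposed there imply $\Delta_1(\bx^\circ)=0$. With $b_i:=\frac12-x_i$, put
\[
\Delta_2^*:=\frac12\sum_{i,j}\big(b_ib_j+\tfrac1{12}\ind_{\{i=j\}}-\Sigma_{ij}\big)\partial_{ij}f
+\sum_{i,j,l}\big(\tfrac16\Sigma_{ijl}+\tfrac12\Sigma_{ij}b_l\big)\partial_{ijl}f
+\frac18\sum_{i,j,k,l}\Sigma_{ij}\Sigma_{kl}\partial_{ijkl}f .
\]

\begin{corollary}[MSE when the leading bias vanishes]\label{cor:shoulder}
Assume {\rm(H$_4$)}, \eqref{eq:regime} and $\Delta_1(\bx^\circ)=0$. Let $r:=d+|\cJ|$ and $L:=\Delta_2^*(\bx^\circ)+\sum_{i\in\cJ}t_i\,\partial_i\Delta_1(\bx^\circ)$. Then
\[
\MSE(\widehat f_{n,m}(\bx))=n^{-1}m^{r/2}\{v_{\cJ}+\oo(1)\}+m^{-4}\{L^2+\oo(1)\}.
\]
If $Lv_{\cJ}\neq0$, the leading terms are minimized at $m_{\rm opt}=\{8L^2n/(rv_{\cJ})\}^{2/(r+8)}$, where they equal $(1+8/r)L^2m_{\rm opt}^{-4}\asymp n^{-8/(d+|\cJ|+8)}$.
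\end{corollary}

For the integrated error with $d\ge2$, define
\[
\bar v:=\int_{\Sd}\frac{f(\bx)\rd\bx}{\{(4\pi)^d\prod_{i=0}^dx_i\}^{1/2}},\qquad
\Theta:=\int_0^\infty\beta^2(\lambda)\rd\lambda\ \int_{\mathcal S_{d-1}}f^2(\bb y,1-\|\bb y\|_1)\rd\bb y .
\]

\begin{corollary}[MISE]\label{cor:mise}
Assume {\rm(H$_2$)} and $d\ge2$. Then
\begin{align}
\MISE(\widetilde f_{n,m})&=n^{-1}m^{d/2}\{\bar v+\oo(1)\}+m^{-1}\{\Theta+\oo(1)\},\label{eq:mise}\\
\MISE(\check f_{n,m})&=n^{-1}m^{d/2}\{\bar v+\oo(1)\}+m^{-2}\Big\{\int_{\Sd}\Delta_1^2+\oo(1)\Big\}.\notag
\end{align}
Hence $\inf_m\MISE(\check f_{n,m})=\OO(n^{-4/(d+4)})$. If $f$ is not identically zero on the oblique facet, then, as $n\to\infty$,
\[
\inf_{m\ge2}\MISE(\widetilde f_{n,m})\sim\Big(1+\frac2d\Big)\Theta^{d/(d+2)}\Big(\frac{d\,\bar v}{2n}\Big)^{2/(d+2)}.
\]
\end{corollary}

\begin{remark}
The estimator of \cite{O21} is $\widetilde f_{n,m}$ multiplied by $(N+d)!/(N!\,m^d)=1+\OO(m^{-1})$. This factor changes neither \eqref{eq:biasstd} nor \eqref{eq:mise}. Therefore, for $d\ge2$, Proposition 2 and Theorem 6 of \cite{O21} fail for densities that do not vanish on the oblique facet. The pointwise results of \cite{O21} in the interior, and those of \cite{O22} under \eqref{eq:regime}, are not affected by this issue.
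\end{remark}

\section{Results for the c.d.f.\ estimator $F^\star_{n,m}$}\label{sec:cdf}

In this section we assume (H$_2$) and $m\ge d$. For $d\ge2$, this is stronger than the assumption $F\in C^3$ of \cite{O22}. It gives the factorization
\[
F(\bx)=\Pi(\bx)h(\bx),\qquad \Pi(\bx):=\prod_{i\in[d]}x_i,\qquad h(\bx):=\int_{[0,1]^d}f(u_1x_1,\dots,u_dx_d)\rd\bu
\]
on $\Sd$, with $h$ of class $C^2$.

\begin{theorem}[Bias on $\Sd$]\label{thm:cdfbias}
We have $\BB[F^\star_{n,m}(\bx)]=m^{-1}\Pi(\bx)\{B(\bx)+\oo(1)\}$, where
\[
B:=-\binom d2h+\sum_{i\in[d]}(1-dx_i)\partial_ih+\frac12\sum_{i,j\in[d]}\Sigma_{ij}\partial_{ij}h .
\]
\end{theorem}

The variance resembles that of $F_n(\bx)$, namely $n^{-1}\{F(\bx)-F^2(\bx)\}$, except that the first term is evaluated at a point closer to the origin. Let
\[
H(\lambda):=e^{-2\lambda}\{I_0(2\lambda)+I_1(2\lambda)\},\qquad
\mu_i:=x_i\big\{1-(1-x_i)H(mx_i(1-x_i))\big\},\quad i\in[d].
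\]

\begin{theorem}[Variance on $\Sd$]\label{thm:cdfvar}
With $\bb\mu:=(\mu_1,\dots,\mu_d)$,
\[
n\VV(F^\star_{n,m}(\bx))=F(\bb\mu)-F^2(\bx)+\OO\big(m^{-1}\Pi(\bb\mu)\big).
\]
In particular, under \eqref{eq:regime} with $\cJ\ne\emptyset$,
\[
\VV(F^\star_{n,m}(\bx))=n^{-1}m^{-|\cJ|}\Big\{h(\bx^\circ)\prod_{i\in[d]\setminus\cJ}x_i^\circ\prod_{i\in\cJ}t_i(1-H(t_i))+\oo(1)\Big\}.
\]
\end{theorem}

When the point moves with $m$ as in \eqref{eq:regime}, no optimal $m$ emerges, as noted in \cite{Leb,O22,LOF}. When the point is held fixed while $m$ varies, there is a sharp threshold.

\begin{corollary}[Comparison with the empirical c.d.f.]\label{cor:cdf}
Let $\bx_n\in\Sd$ satisfy $\Pi(\bx_n)>0$ and $\bx_n\to\bx^\circ$, where $\Pi(\bx^\circ)=0$, $h(\bx^\circ)>0$ and $B(\bx^\circ)\neq0$. For a sufficiently large fixed $m_0$, put
\[
\mathcal R_n:=\inf_{m\ge m_0}\frac{\MSE(F^\star_{n,m}(\bx_n))}{\MSE(F_n(\bx_n))},\qquad
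\chi_n:=n\,\Pi(\bx_n)\min_{i\in[d]}x_{n,i}^2 .
\]
Then $\mathcal R_n\le1$. Moreover, $\mathcal R_n\to0$ if and only if $\chi_n\to0$, and $\mathcal R_n\to1$ if and only if $\chi_n\to\infty$.
\end{corollary}

If $j$ coordinates are of order $\varepsilon_n$ and the others are bounded below, the threshold is $\varepsilon_n\asymp n^{-1/(j+2)}$.

\section{Proof of the results for the density estimator $\widehat f_{n,m}$}\label{sec:pdens}

In this section, $\bb\xi\sim\mathrm{Multinomial}(N,\bx)$ and $\xi_0:=N-\|\bb\xi\|_1$. By Hoeffding's inequality, $\EE\|\bb\xi-N\bx\|^r=\OO(m^{r/2})$ for each fixed $r\ge0$.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: replacing $f$ by $T$.} The cells are disjoint, so
\begin{equation}\label{eq:exact}
E_q(\bx)=m^{(q-1)d}\sum_{\bk\in\N_0^d\cap N\Sd}a_{k_0}^qP_{\bk,N}^q(\bx)\int_{D_{k_0}}f\Big(\frac{\bk+\bu}m\Big)\rd\bu .
\end{equation}
Since $\sum_{i=0}^d\lambda_i=N$, we have $P_{\bk,N}(\bx)=p_N(N)^{-1}\prod_{i=0}^dp_{k_i}(\lambda_i)$. Stirling's formula, Lemma~\ref{lem:poisson}(a) and \eqref{eq:size} then give
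\begin{equation}\label{eq:max}
m^d\max_{\bk}P_{\bk,N}(\bx)\le C\,V_m(\bx).
\end{equation}
Because $\Sd$ is convex, Taylor's formula and the subadditivity of $\omega_s$ show that, for $\bb y\in\Sd$,
\begin{equation}\label{eq:taylor}
|f(\bb y)-T(\bb y)|\le C\|\bb y-\bx\|^s\big(1+\sqrt m\,\|\bb y-\bx\|\big)\,\omega_s(m^{-1/2}).
\end{equation}
Every point $\bb y=(\bk+\bu)/m$ in \eqref{eq:exact} lies in $\Sd$ and satisfies $m\|\bb y-\bx\|\le\|\bk-N\bx\|+\sqrt d$. Bound $q-1$ of the factors $P_{\bk,N}(\bx)$ by \eqref{eq:max}, and use the moment bound for $\bb\xi$ with the remaining factor. Replacing $f$ by $T$ in \eqref{eq:exact} thus costs
\[
\OO\big(V_m^{q-1}(\bx)\,m^{-s/2}\omega_s(m^{-1/2})\big).
\]
It remains to expand
\[
S:=\sum_{\bk\in\N_0^d\cap N\Sd}\varphi(k_0,\bk)P_{\bk,N}^q(\bx),\qquad
\varphi(j,\bk):=a_j^q\int_{D_j}T\Big(\frac{\bk+\bu}m\Big)\rd\bu .
\]

\emph{Step 2: an exact integral formula.} Let $M:=qN$, and let $k_0$ now be a free index. Expanding $T$ in powers of $\bk/m$ and $\bu/m$ gives
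\begin{equation}\label{eq:series}
\Phi_q(z)=\sum_{(k_0,\bk)\in\N_0^{d+1}}\varphi(k_0,\bk)\prod_{i=0}^dp_{k_i}^q(z\lambda_i)
=e^{-Mz}\sum_{(k_0,\bk)\in\N_0^{d+1}}\varphi(k_0,\bk)\prod_{i=0}^d\frac{(z\lambda_i)^{qk_i}}{(k_i!)^q}.
\end{equation}
Thus $e^{Mz}\Phi_q(z)$ is an entire function of $z^q$. Its coefficient of $z^M$ collects the terms with $k_0+\|\bk\|_1=N$, and equals $(N^N/N!)^qS$. Cauchy's formula on the unit circle has a $2\pi/q$-periodic integrand, and gives
\begin{equation}\label{eq:cauchy}
S=\kappa_q\int_{-\pi/q}^{\pi/q}\Phi_q(e^{\ii\theta})\Lambda(\theta)\rd\theta,\qquad
\Lambda(\theta):=\frac{M!}{2\pi M^M}\exp(Me^{\ii\theta}-\ii M\theta).
\end{equation}
In the same way, $\int_{-\pi}^\pi e^{\ii j\theta}\Lambda(\theta)\rd\theta=(M)_j/M^j$ for $j\in\N_0$. Together with Stirling's formula, this yields
\begin{equation}\label{eq:Lambda}
\int_{-\pi}^\pi(e^{\ii\theta}-1)^\ell\Lambda(\theta)\rd\theta=\tau_\ell(M),\qquad
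|\Lambda(\theta)|\le C\sqrt M\,e^{-M(1-\cos\theta)}.
\end{equation}
In particular, $|\tau_\ell(M)|\le\int_{-\pi}^\pi|\theta|^\ell|\Lambda(\theta)|\rd\theta=\OO(m^{-\ell/2})$.

\emph{Step 3: uniform estimates.} The numbers $\partial^{\alpha+\gamma}T(\bb0)$ are bounded, and $1+\lambda_i\le m$. Lemma~\ref{lem:poisson}(a),(b) therefore gives
\begin{equation}\label{eq:disc}
|\Phi_q(z)|+|g_q(z)|\le C\,g_q(1),\qquad|z-1|\le\tfrac12 .
\end{equation}
By Cauchy's estimates, $\Phi_q^{(\ell)}(1)=\OO(g_q(1))$ for $\ell\le s$, and
\begin{equation}\label{eq:local}
\Phi_q(e^{\ii\theta})=\sum_{\ell=0}^s\frac{\Phi_q^{(\ell)}(1)}{\ell!}(e^{\ii\theta}-1)^\ell+\OO\big(g_q(1)|\theta|^{s+1}\big),\qquad|\theta|\le\tfrac14 .
\end{equation}
For $\frac14\le|\theta|\le\pi/q$, Lemma~\ref{lem:poisson}(c) gives $|\Phi_q(e^{\ii\theta})|\le Cm^{2d}\max(1,e^{-M\cos\theta})$. By \eqref{eq:Lambda}, this range contributes $\OO(e^{-cm})$ to the integral in \eqref{eq:cauchy}.

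On $|\theta|\le\frac14$, insert \eqref{eq:local}, and extend the integral of the polynomial part to $[-\pi,\pi]$ at a further cost $\OO(e^{-cm})$. Since $g_q(1)\ge cm^{-(d+1)/2}$, the exponential errors can be absorbed, and
\[
S=\kappa_q\bigg\{\sum_{\ell=0}^s\frac{\tau_\ell(M)}{\ell!}\Phi_q^{(\ell)}(1)+\OO\big(g_q(1)\,m^{-(s+1)/2}\big)\bigg\}.
\]
Both claims follow, because $m^{(q-1)d}\kappa_qg_q(1)\asymp V_m^{q-1}(\bx)$. \qed

\subsection{Proof of Theorems~\ref{thm:bias} and~\ref{thm:var}}

Theorem~\ref{thm:main} with $s=2$ gives
\begin{equation}\label{eq:s2}
E_q(\bx)=m^{(q-1)d}\kappa_q\Big\{\Phi_q(1)-\frac{\Phi_q''(1)}{2qN}+\oo\big(g_q(1)/m\big)\Big\}.
\end{equation}
Let $|z-1|\le\frac12$, $\bb y:=zN\bx/m$ and $\eta_i:=k_i-z\lambda_i$. As $T$ is quadratic,
\[
T\Big(\frac{\bk+\bu}m\Big)=T(\bb y)+\frac1m\sum_i(\eta_i+u_i)\partial_iT(\bb y)+\frac1{2m^2}\sum_{i,j}(\eta_i+u_i)(\eta_j+u_j)\partial_{ij}f(\bx).
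\]
Insert this in \eqref{eq:series}. Each monomial gives a product of one-dimensional sums, which we bound by Lemma~\ref{lem:poisson}(b),(d). The constant term contributes $g_q(z)T(\bb y)$. The linear terms and the terms in $\eta_i^2$ contribute $\OO(g_q(1)/m)$. All other quadratic terms contribute $\OO(g_q(1)/m^2)$.

Hence $\Phi_q(z)-g_q(z)T(z\bx)=\OO(g_q(1)/m)$ on the disc. This difference is analytic, so Cauchy's estimate gives
\[
\Phi_q''(1)=g_q''(1)f(\bx)+2g_q'(1)\sum_ix_i\partial_if(\bx)+g_q(1)\sum_{i,j}x_ix_j\partial_{ij}f(\bx)+\OO\big(g_q(1)/m\big).
\]
At $z=1$ we have $\bb y=\bx-\bx/m$, and we keep the terms of order $1/m$. By Lemma~\ref{lem:poisson}(d) and the symmetry of $D_j$ in its coordinates,
\begin{align*}
\frac{\Phi_q(1)}{g_q(1)}=f(\bx)&+\frac1m\sum_i\bigg\{\frac{\lambda_iA_q'(\lambda_i)}{qA_q(\lambda_i)}+\frac{G_{q,\bb e_1}(\lambda_0)}{G_q(\lambda_0)}-x_i\bigg\}\partial_if(\bx)\\
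&+\frac1{2qm}\sum_ix_i\partial_{ii}f(\bx)+\OO(m^{-2}).
\end{align*}
By \eqref{eq:disc}, $g_q'(1)$ and $g_q''(1)$ are $\OO(g_q(1))$. Together with Lemma~\ref{lem:poisson}, this shows that $\Gamma_q$ is bounded. Substitution in \eqref{eq:s2} yields
\[
E_q(\bx)=m^{(q-1)d}\kappa_qg_q(1)\big\{f(\bx)+m^{-1}\Gamma_q(\bx)+\oo(m^{-1})\big\}.
\]

For $q=1$ this is the first claim of Theorem~\ref{thm:bias}. If $a_j=1$, then $G_1=1-\beta$ and $G_1(0)=1/d!$, which gives \eqref{eq:biasstd} and the limit on the oblique facet. If $a_j=1/w_j$, then $g_1\equiv1$ and $G_{1,\bb e_1}=\frac12-\delta$, which gives \eqref{eq:biascor}.

For Theorem~\ref{thm:var}, take $q=2$ and subtract $E_1^2(\bx)=G_1^2(\lambda_0)f^2(\bx)+\OO(m^{-1})$. The last error is $\oo(V_m(\bx)/m)$ by \eqref{eq:size}. \qed

\subsection{Proof of Corollary~\ref{cor:mse}}

Given $\bb\xi$, let $\bb U$ be uniform on $D_{\xi_0}$, and put $\bb Y:=(\bb\xi+\bb U)/m$. By \eqref{eq:exact}, $\EE[\check f_{n,m}(\bx)]=\EE[f(\bb Y)]$. Both $\|\EE\bb Y-\bx\|$ and $\EE\|\bb Y-\bx\|^2$ are $\OO(m^{-1})$, so the bias is $\OO(m^{-1})$ uniformly on $\mathcal F_R$. By \eqref{eq:max}, $E_2\le CV_mE_1\le CRV_m$. This proves the upper bound in \eqref{eq:worst}.

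For the lower bound, let $Z:=m(Y_1-x_1)$. The $\bar u_j$ take finitely many values, all in $(0,1)$, so $\EE U_1\in[2c_0,1-2c_0]$ for some $c_0>0$. If $x_1\notin[c_0,1-c_0]$, then $|\EE Z|=|\EE U_1-x_1|\ge c_0$. Otherwise, the inequalities
\[
\EE Z^2\ge\tfrac12Nx_1(1-x_1)-1,\qquad \EE Z^2\ge\EE[\VV(U_1\mid\bb\xi)]\ge c
\]
together give $\EE Z^2\ge c'm$. In either case, one of the functions $\phi(\bb y)=(y_1-x_1)^k$, $k\in\{1,2\}$, satisfies $|\EE\phi(\bb Y)-\phi(\bx)|\ge c/m$. For a small $\epsilon=\epsilon(d,R)>0$, the density $d!+\epsilon(\phi-d!\int_{\Sd}\phi)$ belongs to $\mathcal F_R$, and its bias is at least $c\epsilon/m$ in absolute value.

For $f\equiv d!$, Theorem~\ref{thm:var} and \eqref{eq:size} give a variance of at least $cn^{-1}V_m(\bx)$ once $m$ exceeds a constant. For smaller $m$, we have $n^{-1}V_m(\bx)\le Cm^{-2}$. This proves \eqref{eq:worst}.

Finally, put $n_{\cJ}:=n^2\prod_{i\notin\cJ}x_i$ for $\cJ\subseteq\{0,\dots,d\}$. By \eqref{eq:size},
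\[
m^{-2}+n^{-1}V_m(\bx)\asymp\min_{\cJ}\big\{m^{-2}+n_{\cJ}^{-1/2}m^{(d+|\cJ|)/2}\big\}.
\]
For a given $\cJ$, the infimum over real $m>0$ is of order $m_{\cJ}^{-2}$, where $m_{\cJ}:=n_{\cJ}^{1/(d+|\cJ|+4)}$, and this order is attained for $m\asymp m_{\cJ}$. The choice $\cJ=\{0,\dots,d\}$ shows that $\max_{\cJ}m_{\cJ}\ge1$. Restricting $m$ to integers $m\ge2$ therefore changes only the constants. \qed

\subsection{Proof of Corollary~\ref{cor:shoulder}}

Let $\bb U$ now be uniform on $[0,1]^d$ and independent of $\bb\xi$, and put $\bb Z:=(\bb\xi-N\bx)+(\bb U-\bx)$. Since $x_0^\circ>0$, the probability $\PP(\xi_0\le d-2)$ is exponentially small. Step 1 of the proof of Theorem~\ref{thm:main}, with $s=4$, thus gives
\[
E_1(\bx)=\EE[T(\bx+\bb Z/m)]+\oo(m^{-2}).
\]
The vector $\bb\xi-N\bx$ is a sum of $N$ independent centred vectors, so
\begin{align*}
\EE[Z_i]&=b_i,\qquad \EE[Z_iZ_j]=N\Sigma_{ij}+b_ib_j+\tfrac1{12}\ind_{\{i=j\}},\\
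\EE[Z_iZ_jZ_l]&=N(\Sigma_{ijl}+\Sigma_{ij}b_l+\Sigma_{il}b_j+\Sigma_{jl}b_i)+\OO(1),\\
\EE[Z_iZ_jZ_kZ_l]&=N^2(\Sigma_{ij}\Sigma_{kl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk})+\OO(m).
\end{align*}
Hence the bias is $m^{-1}\Delta_1(\bx)+m^{-2}\Delta_2^*(\bx)+\oo(m^{-2})$. The function $\Delta_1$ is $C^1$ and vanishes at $\bx^\circ$, and $\Delta_2^*$ is continuous, so this equals $m^{-2}\{L+\oo(1)\}$. The variance comes from Theorem~\ref{thm:var} and Remark~\ref{rem:recover}. Differentiating the leading terms in $m$ gives $m_{\rm opt}$. \qed

\subsection{Proof of Corollary~\ref{cor:mise}}

By Theorem~\ref{thm:var} and Remark~\ref{rem:recover}, $nm^{-d/2}\VV(\widehat f_{n,m}(\bx))$ converges in the interior to the integrand of $\bar v$. By \eqref{eq:size}, it is at most $C\prod_{i=0}^dx_i^{-1/2}$, which is integrable. Dominated convergence gives the variance terms. It also gives the bias term of $\check f_{n,m}$, by \eqref{eq:biascor}, because $\delta$ is bounded and vanishes at infinity.

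For $\widetilde f_{n,m}$, let $\phi(t):=\int_{(1-t)\mathcal S_{d-1}}f^2(\bb y,1-t-\|\bb y\|_1)\rd\bb y$, a continuous function on $[0,1]$. Then
\[
N\int_{\Sd}\beta^2(Nx_0)f^2(\bx)\rd\bx=\int_0^N\beta^2(\lambda)\phi(\lambda/N)\rd\lambda\longrightarrow\Theta .
\]
With \eqref{eq:biasstd} and the triangle inequality in $L^2$, this proves \eqref{eq:mise}.

For each fixed $m$, we have $\int_{\Sd}\widetilde f_{n,m}=m^dN!/(N+d)!<1$ almost surely, so the integrated squared bias is positive and independent of $n$. Near-minimizers of the MISE therefore tend to infinity with $n$, and \eqref{eq:mise} applies to them. If $\Theta>0$, its leading terms are minimized at $m=\{2\Theta n/(d\bar v)\}^{2/(d+2)}$, with the stated value. \qed

\section{Proof of the results for the c.d.f.\ estimator $F^\star_{n,m}$}\label{sec:pcdf}

\subsection{Proof of Theorem~\ref{thm:cdfbias}}

Let $\bb e:=(1,\dots,1)$. If all $k_i\ge1$, then $\Pi(\bk)P_{\bk,m}(\bx)=(m)_d\,\Pi(\bx)P_{\bk-\bb e,m-d}(\bx)$. Otherwise $\Pi(\bk)=0$. Therefore
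\[
\EE[F^\star_{n,m}(\bx)]=\frac{(m)_d}{m^d}\,\Pi(\bx)\,\EE[h(\bb Y)],\qquad
\bb Y:=\frac{\bb\eta+\bb e}m,\quad\bb\eta\sim\mathrm{Multinomial}(m-d,\bx).
\]
We have $\bb Y\in\Sd$, $\EE[Y_i-x_i]=(1-dx_i)/m$ and $\EE[(Y_i-x_i)(Y_j-x_j)]=\Sigma_{ij}/m+\OO(m^{-2})$. Expand $h$ to second order at $\bx$. By \eqref{eq:taylor} applied to $h$, the remainder has expectation $\oo(m^{-1})$. The claim follows from $(m)_d/m^d=1-\binom d2/m+\OO(m^{-2})$. \qed

\subsection{Proof of Theorem~\ref{thm:cdfvar}}

Let $\bb\xi,\bb\xi'$ be independent Multinomial$(m,\bx)$ vectors. For $i\in[d]$, define
\begin{equation}\label{eq:Y}
Y_i:=\frac{\min(\xi_i,\xi_i')}m,\qquad\nu_i:=\EE[Y_i],\qquad\varrho_i:=x_i\min(1,mx_i).
\end{equation}
The estimator is the average over the sample of the function $\bb y\mapsto\PP(\bb y\le\bb\xi/m)$, whose square is $\PP(\bb y\le\bb Y)$. Hence
\[
n\VV(F^\star_{n,m}(\bx))=\EE[\Pi(\bb Y)h(\bb Y)]-\big(\EE[F^\star_{n,m}(\bx)]\big)^2 .
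\]
By Theorem~\ref{thm:cdfbias}, the last square is $F^2(\bx)+\OO(m^{-1}\Pi^2(\bx))$. Moreover, $\Pi^2(\bx)\le\Pi(\bb\mu)$ by Lemma~\ref{lem:min}.

By Lemma~\ref{lem:moments}, every polynomial $\phi$ of degree at most $2$ with bounded coefficients satisfies
\[
\EE[\Pi(\bb Y)\phi(\bb Y)]=\Pi(\bb\nu)\phi(\bb\nu)+\OO(m^{-1}\Pi(\bb\varrho)).
\]
Apply this to the affine Taylor polynomial of $h$ at $\bb\nu$, and then to $\|\bb y-\bb\nu\|^2$, which bounds the Taylor remainder up to a constant. We get
\[
\EE[\Pi(\bb Y)h(\bb Y)]=\Pi(\bb\nu)h(\bb\nu)+\OO(m^{-1}\Pi(\bb\varrho)).
\]
By Lemma~\ref{lem:min}, $\varrho_i\asymp\mu_i$ and $\nu_i=\mu_i\{1+\OO(m^{-1})\}$. Both $\bb\mu$ and $\bb\nu$ lie in $\Sd$, where $h$ is Lipschitz. The right side is therefore $F(\bb\mu)+\OO(m^{-1}\Pi(\bb\mu))$, which proves the first claim.

Under \eqref{eq:regime}, $m\mu_i\to t_i(1-H(t_i))$ for $i\in\cJ$, and $\mu_i\to x_i^\circ$ for $i\notin\cJ$. Since $F^2(\bx)=\OO(m^{-2|\cJ|})$, the second claim follows. \qed

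\subsection{Proof of Corollary~\ref{cor:cdf}}

Letting $m\to\infty$ for fixed $n$ in Theorems~\ref{thm:cdfbias} and~\ref{thm:cdfvar} shows that $\mathcal R_n\le1$. Put $\varepsilon_n:=\min_ix_{n,i}$, $u:=m\varepsilon_n$ and $Q:=\Pi(\bb\mu)/\Pi(\bx_n)$. Note that $\varepsilon_n\to0$ and $F(\bx_n)\to0$. Lemma~\ref{lem:min} gives $\|\bb\mu-\bx_n\|=\OO(m^{-1/2})$ and
\begin{equation}\label{eq:Q}
\max\big\{c\min(1,u)^d,\,1-Cu^{-1/2}\big\}\le Q\le1-(1-\varepsilon_n)H(u).
\end{equation}
By the same two theorems, if $m_0$ and $n$ are large, then for all $m\ge m_0$,
\[
\frac{n\,\MSE(F^\star_{n,m}(\bx_n))}{F(\bx_n)}=\rho_n(m)-F(\bx_n),\qquad
\rho_n(m)=Q\{1+\OO(m^{-1/2})\}+\frac{c_{n,m}\chi_n}{u^2}.
\]
Here $c_{n,m}\asymp1$, and the factor in braces is at least $\frac12$. Since $\MSE(F_n)=F(1-F)/n$, it follows that $\mathcal R_n-\inf_{m\ge m_0}\rho_n(m)\to0$ as $n\to\infty$.

For fixed $u_0>0$, the choice $m=\lceil u_0/\varepsilon_n\rceil$ and \eqref{eq:Q} give
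\[
\limsup\mathcal R_n\le1-H(u_0)+Cu_0^{-2}\limsup\chi_n .
\]
If $\chi_n\to0$, let $u_0\to0$ to get $\mathcal R_n\to0$. If $\chi_n$ is bounded, take $u_0$ large and use $H(u_0)\ge cu_0^{-1/2}$ to get $\limsup\mathcal R_n<1$.

In the other direction, if $\liminf\chi_n>0$, then for large $n$ we have $\rho_n(m)\ge c\min(1,u)^d+cu^{-2}\ge c'$, so $\liminf\mathcal R_n>0$. If $\chi_n\to\infty$, any $m$ with $\rho_n(m)\le2$ satisfies $m\ge u\ge c\sqrt{\chi_n}$. For such $m$, \eqref{eq:Q} gives $\rho_n(m)\ge1-C\chi_n^{-1/4}$, so $\mathcal R_n\to1$.

These four implications also hold along subsequences, which proves both equivalences. \qed

\appendix
\section{Technical lemmas}\label{sec:app}

We write $y_\theta:=2-2\cos\theta$, so that $y_\theta\asymp\theta^2$ on $[0,\pi]$. We use two standard facts \cite[Chapter 10]{NIST}: the integral representation
\begin{equation}\label{eq:A2}
A_2(\zeta)=\frac1\pi\int_0^\pi e^{-\zeta y_\theta}\rd\theta,
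\end{equation}
and the expansion $e^{-t}I_j(t)=(2\pi t)^{-1/2}\{1-(4j^2-1)/(8t)+\OO(t^{-2})\}$ as $t\to\infty$.

The first lemma supplies the bounds used in Section~\ref{sec:pdens}.

\begin{lemma}[Poisson sums]\label{lem:poisson}
Fix $q\in\{1,2\}$, $r$ and $\gamma$. The following hold uniformly in $\lambda\ge0$.
\begin{enumerate}
\item[(a)] $A_2(\lambda)\asymp(1+\lambda)^{-1/2}$, $G_q(\lambda)\asymp A_q(\lambda)$ and $\sup_kp_k(\lambda)\le CA_2(\lambda)$.
\item[(b)] If $\zeta=z\lambda$ with $|z-1|\le\frac12$, then $|A_{q,r}(\zeta)|\le C(1+\lambda)^rA_q(\lambda)$ and $|G_{q,\gamma}(\zeta)|\le CA_q(\lambda)$.
\item[(c)] If $\zeta=\lambda e^{\ii\theta}$ with $|\theta|\le\pi/q$, then
\[
|A_{q,r}(\zeta)|\le C(1+\lambda)^r,\qquad |G_{q,\gamma}(\zeta)|\le C(1+\lambda)^{2d}\max(1,e^{-q\lambda\cos\theta}).
\]
\item[(d)] For $\zeta$ as in {\rm(b)},
\[
\sum_k(k-\zeta)p_k^q(\zeta)=\frac{\zeta A_q'(\zeta)}q=\OO(A_q(\lambda)),\qquad
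\sum_k(k-\zeta)^2p_k^q(\zeta)=\OO\big((1+\lambda)A_q(\lambda)\big).
\]
When $\zeta=\lambda$, the last sum equals $\{\lambda/q+\OO(1)\}A_q(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Formula \eqref{eq:A2} gives $A_2(\lambda)\asymp(1+\lambda)^{-1/2}$ and, for each fixed $l\in\N_0$,
\begin{equation}\label{eq:der}
|A_2^{(l)}(\zeta)|\le\frac1\pi\int_0^\pi y_\theta^l\,e^{-y_\theta\operatorname{Re}\zeta}\rd\theta\le C(1+\operatorname{Re}\zeta)^{-l-1/2},\qquad\operatorname{Re}\zeta\ge0 .
\end{equation}
The numbers $a_j^qw_j$ are bounded above and away from zero, so $G_q\asymp A_q$ on $[0,\infty)$. Fourier inversion gives $p_k(\lambda)\le A_2(\lambda/2)$. This proves (a).

By \eqref{eq:rec}, $A_{q,r}$ is a linear combination of the functions $\zeta^iA_q^{(l)}(\zeta)$ with $i,l\le r$. Also, $G_{q,\gamma}$ is a linear combination of $A_q$ and the $p_j^q$ with $j\le d-2$, and $|p_j^q(\zeta)|\le|\zeta|^{qj}e^{-q\operatorname{Re}\zeta}$. In (b), we have $\operatorname{Re}\zeta\ge\lambda/2$ and $|\zeta|\le3\lambda/2$. In (c), we have $\operatorname{Re}\zeta\ge0$ when $q=2$. Both parts thus follow from \eqref{eq:der} and $A_1=1$.

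The identity in (d) is \eqref{eq:rec} with $r=0$. The second sum equals $\zeta$ when $q=1$. When $q=2$, the relation $kp_k=\zeta p_{k-1}$ gives $\sum_kk^2p_k^2=\zeta^2A_2$, so
\[
\sum_k(k-\zeta)^2p_k^2=\sum_k(k^2-\zeta^2)p_k^2-2\zeta\sum_k(k-\zeta)p_k^2=-\zeta^2A_2'(\zeta).
\]
The two bounds follow from \eqref{eq:der}. Finally, $A_2'(\lambda)=2e^{-2\lambda}\{I_1(2\lambda)-I_0(2\lambda)\}$, so $A_2'(\lambda)/A_2(\lambda)=-1/(2\lambda)+\OO(\lambda^{-2})$ as $\lambda\to\infty$. This gives the last claim.
\end{proof}

The other two lemmas use the notation \eqref{eq:Y}. The first is a uniform comparison of the binomial and Poisson mean differences. For exact formulas see \cite{Ram}, and for the regime \eqref{eq:regime} see \cite{Leb}.

\begin{lemma}[Minimum of two binomials]\label{lem:min}
The function $H$ is decreasing on $[0,\infty)$, with $H(0)=1$ and $H(\lambda)\asymp(1+\lambda)^{-1/2}$. Moreover,
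\[
x_i^2\le\mu_i\le x_i,\qquad\mu_i\asymp\varrho_i,\qquad|\nu_i-\mu_i|\le4\varrho_i/m .
\]
\end{lemma}

\begin{proof}
The relations $I_0'=I_1$ and $(tI_1(t))'=tI_0(t)$ give $\lambda H(\lambda)=\int_0^\lambda A_2$. By \eqref{eq:A2}, $A_2$ decreases from $1$, and $1-A_2(\lambda)\asymp\min(1,\lambda)$. Averaging gives the claims on $H$, and also $1-H(\lambda)\asymp\min(1,\lambda)$.

Put $v:=x_i(1-x_i)$. Then $\mu_i=x_i\{x_i+(1-x_i)(1-H(mv))\}$. The factor in braces lies in $[x_i,1]$. It is of order $\min(1,mx_i)$, as one sees by treating $x_i\le\frac12$ and $x_i>\frac12$ separately.

Next, $|k|=\frac2\pi\int_0^\pi(1-\cos k\theta)/y_\theta\rd\theta$ for integers $k$, and $\EE\cos((\xi_i-\xi_i')\theta)=(1-vy_\theta)^m$. Since $\nu_i=x_i-\EE|\xi_i-\xi_i'|/(2m)$ and $\mu_i=x_i-m^{-1}\int_0^{mv}A_2$, we obtain
\[
\mu_i-\nu_i=\frac1\pi\int_0^\pi\frac{e^{-mvy_\theta}-(1-vy_\theta)^m}{m\,y_\theta}\rd\theta .
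\]
For $w\in[0,1]$, we have $0\le e^{-mw}-(1-w)^m\le mw^2e^{-mw}$, because $1\ge(1-w)e^w\ge1-w^2$. The integrand therefore lies between $0$ and $v^2y_\theta e^{-mvy_\theta}\le\min(4v^2,v/m)\le4\varrho_i/m$.
\end{proof}

The last lemma shows that mixed moments of the $Y_i$ factorize, with an error that retains the size of every coordinate involved.

\begin{lemma}[Mixed moments]\label{lem:moments}
For each fixed $\alpha\in\N_0^d$, with $\mathcal I:=\{l\in[d]:\alpha_l>0\}$,
\[
\EE[\bb Y^\alpha]=\bb\nu^\alpha+\OO\Big(m^{-1}\prod_{l\in\mathcal I}\varrho_l\Big).
\]
\end{lemma}

\begin{proof}
The case $\alpha=\bb0$ is trivial, and $\nu_i\le\min(1,C\varrho_i)$ by Lemma~\ref{lem:min}. By induction on $|\alpha|$, it suffices to show that, for $i\in[d]$,
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(Y_i,\bb Y^\alpha)|\le Cm^{-1}\prod_{l\in\mathcal I\cup\{i\}}\varrho_l .
\end{equation}

Let $Z=(Z_1,\dots,Z_{2m})$ be independent labels with $\PP(Z_t=l)=x_l$ for $0\le l\le d$. Realize $\bb\xi$ and $\bb\xi'$ as the counts in the first and second halves of $Z$. Let $Z'$ be an independent copy of $Z$. For $A\subseteq[2m]$, let $Z^A$ be $Z$ with the entries in $A$ replaced by those of $Z'$. Telescoping gives
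\[
\mathrm{Cov}(Y_i,\bb Y^\alpha)=\sum_{t=1}^{2m}\EE[Y_i(Z)\,\nabla_t'],\qquad
\nabla_t':=\bb Y^\alpha(Z^{[t-1]})-\bb Y^\alpha(Z^{[t]}).
\]
Exchanging $Z_t$ and $Z_t'$ preserves the joint law and changes the sign of $\nabla_t'$. Hence the $t$-th term equals $\frac12\EE[\nabla_t\nabla_t']$, where $\nabla_t:=Y_i(Z)-Y_i(Z^{\{t\}})$.

Fix $t$, and let $W_l$ count the label $l$ among the $4m-2$ variables $Z_k,Z_k'$ with $k\ne t$. The vector $(W_l)$ is multinomial and independent of $(Z_t,Z_t')$. Its factorial moments satisfy
\begin{equation}\label{eq:fact}
\EE\prod_l(W_l)_{s_l}\le\prod_l(4mx_l)^{s_l}.
\end{equation}
Put $r_l:=\ind_{\{mx_l\le1\}}$, so that $\varrho_l=x_l(mx_l)^{r_l}$.

The difference $\nabla_t$ vanishes unless $\{Z_t,Z_t'\}=\{i,j\}$ for some $j\in\{0,\dots,d\}\setminus\{i\}$. For given $j$, this event has probability $2x_ix_j$. On it, the following hold for each of the four label vectors that define $\nabla_t$ and $\nabla_t'$.
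\begin{itemize}
\item Replacing the $t$-th label changes only $Y_i$ and, if $j\neq0$, $Y_j$. Each changes by at most $1/m$.
\item For $l\in\{i,j\}\cap[d]$, we have $Y_l=0$ if $W_l=0$, since $Y_l>0$ requires two labels equal to $l$. Also, $\ind_{\{W_l\ge1\}}\le(W_l)_{r_l}$.
\item For $l\in[d]\setminus\{i,j\}$, we have $mY_l\le\lfloor W_l/2\rfloor\le(W_l)_{r_l+1}$.
\end{itemize}
Let $r_j':=r_j\ind_{\{j\in\mathcal I\}}$. All the $Y_l$ lie in $[0,1]$, so on this event
\[
|\nabla_t\nabla_t'|\le\frac{|\alpha|}{m^2}\,(W_i)_{r_i}(W_j)_{r_j'}\prod_{l\in\mathcal I\setminus\{i,j\}}\frac{(W_l)_{r_l+1}}m .
\]
Take expectations using \eqref{eq:fact}, multiply by $2x_ix_j$, and sum over $j$. This gives
\[
\EE|\nabla_t\nabla_t'|\le\frac C{m^2}\sum_{j\ne i}\varrho_i\,x_j(mx_j)^{r_j'}\prod_{l\in\mathcal I\setminus\{i,j\}}\varrho_l
\le\frac{C'}{m^2}\prod_{l\in\mathcal I\cup\{i\}}\varrho_l .
\]
Summing over the $2m$ values of $t$ proves \eqref{eq:cov}.
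\end{proof}

\end{document}
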